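\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pind}{p^{\mathrm{ind}}}
\newcommand{\Rc}{\mathcal{R}^{\mathrm{crib}}}

\begin{document}
\title{Strong Coordination with Cribbing Encoders:\\ A First-Moment Proof of a Corrected Inner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the inner bound of Ramachandran, Oechtering and Skoglund for strong coordination over a finite-alphabet multiple-access channel with cribbing encoders. Every terminal samples from its prescribed conditional distribution restricted to a random set. The Cauchy--Schwarz inequality then reduces the whole analysis to the means of four normalizing constants, and no binning, covering or Slepian--Wolf theorem is needed. The bound was stated with eight non-strict inequalities, three of which contain no rate. We show by an example that it can be false when these three are equalities. We prove the bound exactly as stated whenever some choice of auxiliary variables makes those three strict, and also in degenerate cases of equality. This includes everything that the original argument establishes.
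\end{abstract}

\section{Introduction}
In \emph{strong coordination}~\cite{CPC10}, the terminals of a network have to produce sequences whose joint law approaches a given i.i.d.\ law in total variation. The resources required have been studied for a noiseless link~\cite{Cuff13}, for a noisy channel~\cite{HYBGA17}, and for a multiple-access network of noiseless links~\cite{KRPP22}. Ramachandran, Oechtering and Skoglund~\cite{ROS25} considered a noisy multiple-access channel (MAC) in which one encoder cribs~\cite{WM85} the input of the other. Their main result, \cite[Theorem~1]{ROS25}, is an achievable region of shared randomness rates. That theorem is our subject; we do not discuss their separate result for encoders that do not crib.

The proof in~\cite{ROS25}, the only one we know of, rests on the output statistics of random binning (OSRB)~\cite{YAG14}, as does related work with secrecy constraints~\cite{ROS24}. It sets up two protocols and gives the terminals extra shared randomness. It matches the protocols by the OSRB theorem, decodes by the Slepian--Wolf theorem~\cite{SW73}, and calls on the OSRB theorem again to remove the extra randomness. A Fourier--Motzkin elimination then yields the region.

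We replace this chain of approximations by one estimate. Restrict the desired joint distribution to a random codebook. Dividing the resulting measure by three normalizing constants, one per terminal, describes the code when it decodes correctly. Dividing the same measure by a fourth constant gives the target. The induced and target laws therefore overlap almost completely unless these constants exceed one appreciably, and upper bounds on their \emph{means} are enough to rule this out.

The method owes much to earlier work. Likelihood encoding appears in~\cite{Cuff13}, and our random sets play the role of the bins of~\cite{YAG14}. Yassaee, Aref and Gohari~\cite{YAG13} analyzed stochastic encoders and decoders by conditioning on the transmitted codeword and applying convexity to the normalizers. They also proved the OSRB theorem by estimating a fidelity (Bhattacharyya coefficient)~\cite{YAG14}. Closest to our argument is Yassaee~\cite{Y15}, who combined fidelity, Cauchy--Schwarz and Jensen's inequality to treat channel synthesis and the wiretap channel. Our part is to arrange these ideas so that one computation handles correlated descriptions, cribbing, channel noise and both randomness constraints. The one-shot network theorem of~\cite{LL24} also yields coordination, but with public randomness of unrestricted rate.

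\noindent\textbf{Main Contributions.}
We prove the inner bound (Theorem~\ref{thm:main}) from a one-shot estimate (Lemma~\ref{lem:one}) and the weak law of large numbers. Our statement has a proviso that is absent from~\cite{ROS25} and that matters only when one of the three rate-free constraints is an equality. Some proviso is unavoidable, since the statement without one is false (Proposition~\ref{prop:false}).

\section{System Model}
All alphabets are finite, rates are nonnegative, and logarithms are to base two. We are given a target p.m.f.\ $q_{X_1X_2WY}$, with $n$-fold product $q^{(n)}$, and a memoryless MAC $p(\tilde y|\tilde x_1,\tilde x_2)$. The sequences $(X_1^n,X_2^n,W^n)$ are i.i.d.\ with law $q_{X_1X_2W}$. Encoder~$j$ sees $X_j^n$, and the decoder sees $W^n$ and the channel output $\tilde Y^n$. Encoder~$j$ and the decoder also share an index $K_j$, uniform on $\lfloor 2^{nR_{0j}}\rfloor$ values. The variables $K_1$, $K_2$ and $(X_1^n,X_2^n,W^n)$ are mutually independent.

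\begin{defn}
A \emph{code} of blocklength $n$ is a triple of conditional p.m.f.'s
\begin{gather*}
p^{\mathrm{Enc}_2}(\tilde x_2^n|x_2^n,k_2),\qquad
p^{\mathrm{Enc}_1}(\tilde x_1^n|x_1^n,\tilde x_2^n,k_1),\\
p^{\mathrm{Dec}}(y^n|w^n,\tilde y^n,k_1,k_2).
\end{gather*}
We write $\pind$ for the law of $(X_1^n,X_2^n,W^n,Y^n)$ under the code.
\end{defn}

\begin{defn}
The pair $(R_{01},R_{02})$ is \emph{achievable} if codes with these rates can make $\|\pind-q^{(n)}\|_1\to0$ as $n\to\infty$. The closure of the set of such pairs is denoted by $\Rc$.
\end{defn}

\begin{defn}
A p.m.f.\ $p$ of the variables $X_1$, $X_2$, $W$, $T$, $U_1$, $U_2$, $\tilde X_1$, $\tilde X_2$, $\tilde Y$, $Y$ is \emph{admissible} if it has the form
\begin{align}
&q(x_1,x_2,w)\,p(t)\,p(u_2,\tilde x_2|x_2,t)\,p(u_1,\tilde x_1|x_1,\tilde x_2,t)\notag\\
&\qquad\times p(\tilde y|\tilde x_1,\tilde x_2)\,p(y|u_1,u_2,w,\tilde y,t)\label{eq:pmf}
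\end{align}
and $p(x_1,x_2,w,y|t)=q(x_1,x_2,w,y)$ whenever $p(t)>0$.
\end{defn}

We abbreviate the observations of the three terminals, and the variables to be coordinated, by
\begin{gather*}
V_1=(X_1,\tilde X_2),\qquad V_2=X_2,\qquad S=(W,\tilde Y),\\
Z=(X_1,X_2,W,Y).
\end{gather*}

\section{Main Results}
\begin{theorem}[Inner Bound with Cribbing]\label{thm:main}
Suppose that an admissible p.m.f.\ $p$ and rates $(R_{01},R_{02})$ satisfy
\begin{subequations}\label{eq:reg}
\begin{align}
I(U_1;U_2,S|T)&\ge I(U_1;V_1|T)\label{eq:a}\\
I(U_2;U_1,S|T)&\ge I(U_2;V_2|T)\label{eq:b}\\
I(U_1,U_2;S|T)&\ge I(U_1;V_1|T)+I(U_2;V_2|T)\notag\\
&\quad-I(U_1;U_2|T)\label{eq:c}\\
R_{01}&\ge I(U_1;Z|T)-I(U_1;U_2,S|T)\label{eq:d}\\
R_{02}&\ge I(U_2;Z|T)-I(U_2;U_1,S|T)\label{eq:e}\\
R_{01}&\ge I(U_1;Z|T)-I(U_1;S|T)\notag\\
&\quad+I(U_2;V_2|T)-I(U_2;U_1,S|T)\label{eq:f}\\
R_{02}&\ge I(U_2;Z|T)-I(U_2;S|T)\notag\\
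&\quad+I(U_1;V_1|T)-I(U_1;U_2,S|T)\label{eq:g}\\
R_{01}+R_{02}&\ge I(U_1,U_2;Z|T)\notag\\
&\quad-I(U_1,U_2;S|T).\label{eq:h}
\end{align}
\end{subequations}
If \eqref{eq:a}--\eqref{eq:c} are strict, then $(R_{01},R_{02})\in\Rc$. The conclusion also holds with equalities among \eqref{eq:a}--\eqref{eq:c} in either of the following cases.
\begin{enumerate}
\item[(i)] Some other admissible p.m.f.\ satisfies \eqref{eq:a}--\eqref{eq:c} strictly.
\item[(ii)] For each of \eqref{eq:a}, \eqref{eq:b}, \eqref{eq:c} that is an equality, the respective entropy $H(U_1|U_2,S,T)$, $H(U_2|U_1,S,T)$, $H(U_1,U_2|S,T)$ is zero.
\end{enumerate}
\end{theorem}

The inequalities \eqref{eq:reg} and the admissible p.m.f.'s are exactly those of \cite[Theorem~1]{ROS25}. The argument given there also needs \eqref{eq:a}--\eqref{eq:c} to be strict, because the OSRB and Slepian--Wolf theorems have strict hypotheses \cite[Theorem~1 and Lemma~1]{YAG14}. Taking the closure of the achievable rates does not help, as these three constraints contain no rate.

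By (i), a single strictly feasible p.m.f.\ for the given target and channel makes the statement in~\cite{ROS25} true word for word. Case (ii) covers the cribbing scheme in \cite[Section~IV]{ROS25}, where all three constraints are equalities and the decoder observes $U_1$ and $U_2$. We do not claim that (i) and (ii) exhaust the equality cases in which the conclusion holds. The proof is in Section~\ref{sec:proof} and does not depend on the next section.

\section{Example: The Bound Can Fail at Equality}
The obstruction is the classical fact that a nonuniform source cannot be compressed reliably at a rate exactly equal to its entropy~\cite{Str62}.

\begin{example}\label{ex:one}
Let $X_1$ have p.m.f.\ $(\frac12,\frac18,\frac18,\frac18,\frac18)$, so that $H(X_1)=2$, and let the target be $Y=X_1$. Let $X_2$, $W$ and $\tilde X_2$ be constant, and let $\tilde Y=\tilde X_1$ be a noiseless channel with four letters.
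\end{example}

\begin{prop}\label{prop:false}
In Example~\ref{ex:one}, an admissible p.m.f.\ satisfies \eqref{eq:reg} with $R_{01}=R_{02}=0$, but $\Rc$ is empty.
\end{prop}
\begin{proof}
Take $\tilde X_1$ uniform and independent of $X_1$, put $U_1=(X_1,\tilde X_1)$, and let $U_2$ and $T$ be constant. With $Y$ the first component of $U_1$, this is admissible. Since $I(U_1;S)=I(U_1;V_1)=I(U_1;Z)=2$, all of \eqref{eq:reg} holds with equality.

Now take a code with any rates. Fix the shared indices and all private randomness, which are independent of $X_1^n$. Then $Y^n$ has at most $4^n$ possible values. A source sequence with $L$ letters of probability $\frac18$ has probability $2^{-n-2L}$, which is at most $4^{-n}/4$ if $L\ge n/2+1$. As $L$ is binomial with parameters $(n,\frac12)$,
\[
\Pr\{Y^n=X_1^n\}\le\tfrac14+\Pr\{L<n/2+1\}\longrightarrow\tfrac34 .
\]
Under $q^{(n)}$ this event has probability one, so no rate pair is achievable.
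\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Throughout, $A$ ranges over the three nonempty subsets of $\{1,2\}$. We write $u=(u_1,u_2)$, $k=(k_1,k_2)$ and $u_A=(u_j)_{j\in A}$.

\begin{lemma}[One-Shot Bound]\label{lem:one}
Let $p$ be admissible with $T$ constant. Let $M_1,M_2$ be positive integers and $\gamma_1,\gamma_2$ positive reals, and put $M_A=\prod_{j\in A}M_j$ and $\gamma_A=\prod_{j\in A}\gamma_j$. There is a code of blocklength one, with $K_j$ uniform on $M_j$ values, such that
\[
\|\pind-q\|_1^2\le 8\,\E_p\min\{1,\Delta\},
\]
where
\begin{align}
\Delta&=\sum_{j=1}^2\gamma_j\,p(u_j|v_j)+\sum_A\frac{\gamma_A}{M_A}\,p(u_A|z)\notag\\
&\quad+\sum_A\frac1{\gamma_A}\left(\frac1{p(u_A|u_{A^c},s)}-1\right).\label{eq:Delta}
\end{align}
\end{lemma}

\begin{proof}
Put $\delta_j=1/(1+\gamma_j)$, $\delta=\delta_1\delta_2$ and $M=M_1M_2$.

\smallskip
\noindent\underline{Random Coding Protocol:}
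For each $j$ and $k_j$, form a set $\cC_j(k_j)\subseteq\mathcal U_j$ by including each letter with probability $\delta_j$, all choices being independent. Let $\cC(k)=\cC_1(k_1)\times\cC_2(k_2)$.

Encoder~2 acts first, so that Encoder~1 knows $v_1$. Encoder~$j$ draws $u_j$ from $p(u_j|v_j)$ conditioned on $u_j\in\cC_j(k_j)$, and sends $\tilde x_j\sim p(\tilde x_j|u_j,v_j)$. The decoder draws $\hat u$ from $p_{U|S}(\hat u|s)$ conditioned on $\hat u\in\cC(k)$, and outputs $y\sim p_{Y|U,S}(y|\hat u,s)$. A terminal whose rule conditions on a null event outputs a fixed letter.

\smallskip
\noindent\underline{Comparison with the Target:}
Fix the sets. Let $\omega$ denote a tuple of values of all the variables, with $p(\omega)>0$; it determines $u,v_1,v_2,s$ and $z$. For each pair $(k,\omega)$ with $u\in\cC(k)$, define the positive numbers
\begin{align*}
\mu&=\frac{p(\omega)}{M\delta},&
N_j&=\frac{p(\cC_j(k_j)|v_j)}{\delta_j}\quad(j=1,2),\\
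N_3&=\frac{p(\cC(k)|s)}{p(u|s)},&
N_4&=\frac1{M\delta}\sum_{k'}p(\cC(k')|z).
\end{align*}
Here $p(\cC(k)|s)=\sum_{u'\in\cC(k)}p(u'|s)$, and likewise for the other sets. Let $\sum^{z}$ denote summation over those pairs that have a given value of $z$. Then
\begin{equation}\label{eq:two}
\sum\nolimits^{z}\frac{\mu}{N_1N_2N_3}\le\pind(z),\qquad
\sum\nolimits^{z}\frac{\mu}{N_4}\le q(z).
\end{equation}
For the first inequality, note that by \eqref{eq:pmf} the code produces $(k,\omega)$ together with $\hat u=u$ with probability
\[
\frac{p(\omega)}{M}\cdot\frac1{\delta_1N_1}\cdot\frac1{\delta_2N_2}\cdot\frac1{N_3}=\frac{\mu}{N_1N_2N_3}.
\]
For the second, note that $N_4$ depends only on $z$ and that $\sum^z\mu=q(z)N_4$. Applying Cauchy--Schwarz to \eqref{eq:two} and summing over $z$, we get
\[
F:=\sum_z\sqrt{\pind(z)q(z)}\ \ge\sum_{(k,\omega):\,u\in\cC(k)}\frac{\mu}{\sqrt{N_1N_2N_3N_4}}.
\]
Now average over the sets. For fixed $(k,\omega)$, the event $u\in\cC(k)$ has probability $\delta$. With $\E'$ denoting expectation given that event,
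\begin{equation}\label{eq:EF}
\E F\ge\sum_{k,\omega}\frac{p(\omega)}{M}\,\E'\big[(N_1N_2N_3N_4)^{-1/2}\big].
\end{equation}

\noindent\underline{The Four Means:}
Given $u\in\cC(k)$, the inclusions remain independent, and $u_j'\in\cC_j(k_j')$ has probability
\[
\delta_j\big(1+\gamma_j\mathbf 1\{(k_j',u_j')=(k_j,u_j)\}\big).
\]
Substituting this, and multiplying out the two factors in the case of $N_4$, gives
\begin{align*}
\E'N_j&=1+\gamma_j\,p(u_j|v_j)\qquad(j=1,2),\\
\E'N_4&=1+\sum_A\frac{\gamma_A}{M_A}\,p(u_A|z).
\end{align*}
A pair $u'$ that differs from $u$ in exactly the coordinates $A$ lies in $\cC(k)$ with probability $\prod_{j\in A}\delta_j\le1/\gamma_A$. Such pairs have total $p(\cdot|s)$-mass at most $p(u_{A^c}|s)-p(u|s)$, where $p(u_\emptyset|s)=1$. Hence
\[
\E'N_3\le1+\sum_A\frac1{\gamma_A}\left(\frac1{p(u_A|u_{A^c},s)}-1\right).
\]
Altogether, $\sum_{i=1}^4(\E'N_i-1)\le\Delta$.

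Two uses of $e^x\ge1+x$ give
\[
\prod_{i=1}^4N_i^{-1/2}\ge e^{-\frac12\sum_i(N_i-1)}\ge1-\frac12\sum_{i=1}^4(N_i-1).
\]
So the conditional expectation in \eqref{eq:EF} is at least $1-\Delta/2$. Being nonnegative, it is at least $1-\min\{1,\Delta\}$. Some choice of the sets therefore has $1-F\le\E_p\min\{1,\Delta\}$. Finally, by Cauchy--Schwarz,
\begin{align*}
\|\pind-q\|_1^2&\le\big\|\sqrt{\pind}-\sqrt q\big\|_2^2\,\big\|\sqrt{\pind}+\sqrt q\big\|_2^2\\
&=(2-2F)(2+2F)\le8(1-F).\qedhere
\end{align*}
\end{proof}

\noindent\underline{Analysis of Rate Constraints:}
Let $p$ and $(R_{01},R_{02})$ satisfy \eqref{eq:reg}, and put
\begin{gather*}
d_A=H(U_A|U_{A^c},S,T),\qquad e_j=H(U_j|V_j,T),\\
r_A=H(U_A|Z,T)+\sum_{j\in A}R_{0j}.
\end{gather*}
The chain rule gives $d_{12}=d_1+H(U_2|S,T)=d_2+H(U_1|S,T)$. In particular $d_1+d_2\le d_{12}$. Subadditivity of entropy gives $r_{12}\le r_1+r_2$. When each mutual information is written as a difference of entropies, \eqref{eq:a}--\eqref{eq:h} become, in order,
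\begin{equation}\label{eq:ent}
\begin{gathered}
d_1\le e_1,\qquad d_2\le e_2,\qquad d_{12}\le e_1+e_2,\\
d_1\le r_1,\qquad d_2\le r_2,\\
d_{12}\le r_1+e_2,\qquad d_{12}\le e_1+r_2,\qquad d_{12}\le r_{12}.
\end{gathered}
\end{equation}

Suppose that the first three are strict. Since $\Rc$ is closed, we may raise both rates by an arbitrarily small amount and assume that all eight are strict. With $m_j=\min\{e_j,r_j\}$, they give $d_j<m_j$ and
\[
d_1+d_2\le d_{12}<\min\{m_1+m_2,\,r_{12}\}.
\]
Move along the segment from $(d_1,d_2)$ to $(m_1,m_2)$, and stop just after the sum of the coordinates exceeds $d_{12}$. The point $(b_1,b_2)$ so reached satisfies, with $b_{12}=b_1+b_2$,
\begin{equation}\label{eq:bs}
b_j<e_j\quad(j=1,2),\qquad d_A<b_A<r_A\quad\text{for all }A.
\end{equation}

For each $t^n$ of positive probability, the p.m.f.\ $\prod_ip(\cdot|t_i)$ is admissible for the target $q^{(n)}$ and the $n$-fold channel. Apply Lemma~\ref{lem:one} to it with $M_j=\lfloor2^{nR_{0j}}\rfloor$ and $\gamma_j=2^{nb_j}$, and keep the $t^n$ with the smallest bound. This gives a code of blocklength $n$ with
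\[
\|\pind-q^{(n)}\|_1^2\le8\,\E\min\{1,\Delta_n\}.
\]
Here all the variables, including $T$, are drawn i.i.d.\ from $p$, and $\Delta_n$ is \eqref{eq:Delta} for these sequences, with every p.m.f.\ also conditioned on $T^n$. By the weak law of large numbers, the terms in the three sums of \eqref{eq:Delta} are respectively at most
\[
2^{n(b_j-e_j+o(1))},\quad 2^{n(b_A-r_A+o(1))},\quad 2^{n(d_A-b_A+o(1))},
\]
where $o(1)$ tends to zero in probability. By \eqref{eq:bs}, $\Delta_n\to0$ in probability, so $\E\min\{1,\Delta_n\}\to0$. This proves the theorem when \eqref{eq:a}--\eqref{eq:c} are strict.

\smallskip
\noindent\underline{The Equality Cases:}
In case (i), let $p'$ be the other p.m.f.\ and choose rates $R_{0j}'$ large enough that $p'$ satisfies \eqref{eq:reg}. Enlarge $T$ by a coin that selects $p'$ with probability $\theta>0$ and $p$ otherwise. The mixture is admissible, and each mutual information in \eqref{eq:reg} is the corresponding average. Hence the mixture satisfies \eqref{eq:reg} at the rates $(1-\theta)R_{0j}+\theta R_{0j}'$, with \eqref{eq:a}--\eqref{eq:c} strict. These rates lie in the closed set $\Rc$, and we let $\theta\to0$.

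In case (ii), note that $d_A=0$ makes the $A$-term in the last sum of $\Delta_n$ vanish almost surely, whatever $b_A$ is. We may therefore replace each zero $d_A$ by $-1$ when choosing $(b_1,b_2)$. This makes the first three inequalities of \eqref{eq:ent} strict. It also preserves $d_1+d_2\le d_{12}$, because $d_{12}=0$ forces $d_1=d_2=0$. Lemma~\ref{lem:one} permits any $\gamma_j>0$, and thus negative $b_j$, so the argument above applies unchanged. \hfill$\square$

\end{document}
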